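# The Price of Norm Contractivity in Regularized Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shima, Gokhale, Davydov, and Bullo give matrix inequalities certifying that regularized model predictive control (MPC) contracts in a fixed norm. We bound what any sharper certificate of this property can deliver. Performance is measured by the largest ratio, over initial states, of the closed-loop cost to the optimal infinite-horizon cost, for a time-invariant convex input regularizer minimized at zero. We determine the worst case exactly for static feedback laws that are asymptotically linear at the origin and at infinity. This class contains strongly convex MPC designs with any horizon and the usual soft, box, and one-norm penalties. For $L$-smooth regularizers and unit input weight, the best ratio that a contracting law in this class can guarantee is $1+L^2/(4+4L)$, and the nominal MPC, which ignores the regularizer, already guarantees it. For box constraints and one-norm penalties, there are stable plants on which every contracting law in the class has essentially the ratio of the zero input or worse, and that ratio is arbitrarily large. For arbitrary contracting state feedback, plants with two and four states give the same bounds up to absolute constant factors.

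## I. Introduction

### A. Context and motivation

A regularizer is added to an MPC cost in order to change the closed-loop behavior, for example to discourage large inputs or to promote sparsity. The paper [1] derives linear matrix inequalities (LMIs) under which the resulting loop contracts in a weighted Euclidean norm. Its case studies show designs that benefit from regularization and pass the test.

These LMIs are sufficient conditions. When a good design fails them, one can try richer multipliers, a non-Euclidean norm, another horizon, or retuned weights. We ask how much all of these remedies together can achieve: **how close to optimal can a controller be if its closed loop contracts in some norm?**

### B. Literature review

Multiplier analysis of the MPC optimization problem goes back to [2]–[4]. Contractivity of optimization-based controllers is studied in [5] and, for regularized MPC, in [1]. The sequel [6] constructs dynamic multipliers. These works provide analysis tools and do not bound the cost of the controllers that can be certified. Löfberg [7] proves a limitation of another kind: global asymptotic stability of linear MPC is undecidable.

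When contractivity is not required, long horizons give nearly optimal cost [8]. Couthures, Bianchin, and Hendrickx [9] compute exact worst-case bounds for finite-horizon linear quadratic regulation (LQR), and show that it can amplify the state of a contractive plant. Their bounds concern the optimal controller in a given norm, whereas ours allow both the controller and the norm to be chosen. Stability limitations of saturated linear feedback are classical [10], as is the fact that matrices contracting in a common norm have stable convex combinations [11].

Our upper bound is a nonquadratic form of the Kantorovich inequality [12], proved by combining smooth convex inequalities in the manner of [13]. Our lower bound for smooth regularizers adapts the Helson–Szegő argument [14], using the Adamjan–Arov–Krein theorem [15], [16]. It exploits the known fact that a bounded change in a spectral density can cause an arbitrarily large change in the phase of its spectral factor [17].

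We are not aware of an earlier lower bound on the cost that norm contractivity imposes on regularized MPC.

### C. Contributions

The first two results concern asymptotically linear static laws, which include the standard time-invariant MPC designs (Proposition 1).

First, for convex $L$-smooth regularizers, we show that the worst-case price of contractivity is exactly $1+L^2/(4+4L)$ (Theorem 1). The nominal MPC meets this bound on every plant, and stable two-input plants show that no smaller bound is possible, for any $L>0$.

Second, for box constraints and one-norm penalties, we construct stable single-input plants on which contracting laws improve the worst-case ratio of the zero input by an arbitrarily small amount (Theorem 2).

Third, at the expense of absolute constant factors, we extend both bounds to arbitrary, possibly time-varying, contracting state feedback (Theorems 3 and 4).

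Finally, we observe that the optimal law always contracts in a state-dependent metric (Proposition 2). The loss therefore comes from requiring the metric to be a norm.

### D. Organization

Section II collects the tools, and Section III defines the performance ratio. Section IV converts contractivity and near-optimality into competing phase conditions. Section V states the exact results, Section VI treats two low-order plants, and Section VII concludes. The longer proofs are in the appendices.

### E. Notation

We write $\|x\|_Q^2=x^\top Qx$. The $j$-th coordinate vector is $e_j$, the principal argument is $\operatorname{Arg}$, and $\iota_I$ is the indicator function of $I$, equal to $0$ on $I$ and $+\infty$ elsewhere. A matrix is Schur if its spectral radius is less than one.

A square-summable sequence $w$ on $\mathbb Z$ is identified with the function $\sum_t w(t)z^t$ on the unit circle, so multiplication by $z$ is the unit delay. The sequences supported on $t\ge0$ and on $t<0$ form the spaces $\mathcal H^2$ and $\mathcal H^2_-$, with orthogonal projections $P_+$ and $P_-$.

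## II. Preliminaries

We consider the plant
$$x(t+1)=Ax(t)+Bu(t),\qquad x(t)\in\mathbb R^n,\quad u(t)\in\mathbb R^m. \tag{1}$$

### A. Contracting feedback laws

**Definition 1 (Contractivity).** A law $u=k(x)$ is *contracting* if there are a norm $\|\cdot\|_{\rm c}$ and a factor $\eta<1$ such that $F(x)=Ax+Bk(x)$ satisfies
$$\|F(x)-F(x')\|_{\rm c}\le\eta\|x-x'\|_{\rm c}\quad\text{for all }x,x'.$$
A time-varying law $k_t$ is contracting if this holds for all $t$ with the same norm and factor.

The definition in [1] is the special case of a weighted Euclidean norm.

**Definition 2 (Asymptotic linearity).** A locally bounded, time-invariant law $k$ with $k(0)=0$ is *asymptotically linear* if there are matrices $K_0$ and $K_\infty$ such that
$$k(x)=K_\sigma x+o(\|x\|)\quad\text{as }\|x\|\to\sigma,\qquad \sigma\in\{0,\infty\}.$$

### B. Phases and Hankel operators

Let $h$ be analytic and nonvanishing on the closed unit disk. For $0<r<1$, define
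$$\Delta_r(h)=\operatorname{Im}\big(\log h(\mathrm ir)-\log h(0)\big),\qquad \Lambda_r=\frac1\pi\ln\frac{1+r}{1-r},$$
where $\log h$ is any analytic branch. Note that $\Delta_r(h_1h_2)=\Delta_r(h_1)+\Delta_r(h_2)$. The conjugate Poisson formula reads
$$\Delta_r(h)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{2r\cos\theta}{1-2r\sin\theta+r^2}\,\ln|h(e^{\mathrm i\theta})|\,d\theta. \tag{2}$$
The kernel in (2) has mean zero, and its absolute value has mean $2\Lambda_r$.

**Lemma 1 (Adamjan–Arov–Krein [15], [16]).** Let $\varphi$ be a rational function with no pole on the unit circle. Suppose that the second largest singular value of the Hankel operator $\mathcal H^2\ni v\mapsto P_-(\varphi v)$ is at most $\rho$. Then there is a rational function $\psi$, with no pole on the circle and at most one pole in the open disk, counting multiplicity, such that $|\varphi-\psi|\le\rho$ on the circle.

## III. Problem Setup: Performance of Regularized MPC

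The cost of a trajectory of (1) is
$$J=\sum_{t=0}^\infty\Big(\|x(t)\|_Q^2+\|u(t)\|_R^2+2\ell(u(t))\Big). \tag{3}$$
The summand is twice the stage cost of [1].

**Assumption 1.** The pair $(A,B)$ is stabilizable, $Q\succ0$, and $R\succeq I$. The regularizer $\ell$ is convex, closed, and proper, with $\ell\ge\ell(0)=0$.

Assumption 1 holds throughout. The condition $R\succeq I$ only fixes the scale of the cost.

Let $J_*(x)$ be the optimal cost from $x(0)=x$, and let $J_k(x)$ be the cost under a law $k$. The *performance ratio* of $k$ is
$$\Gamma(k)=\sup_{x\ne0}\frac{J_k(x)}{J_*(x)}.$$
In both cases below, $\|x\|_Q^2\le J_*(x)\le c\|x\|_Q^2$ for some constant $c$.

### A. Case 1: Convex smooth regularizers

Here $\nabla\ell$ is $L$-Lipschitz, with $L>0$. We write
$$\chi=1+L,\qquad \kappa(\chi)=\frac{(1+\chi)^2}{4\chi}=1+\frac{L^2}{4(1+L)}.$$

**Example 1 (Soft and Huber penalties).** Let $f_{\rm p}(y)=\frac12\max\{|y|-1,0\}^2$ be the soft penalty of [1]. Let $f_{\rm h}(y)=\frac12y^2-f_{\rm p}(y)$ be the Huber function, a smoothed absolute value. The regularizers
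$$\ell_{\rm soft}(u)=Lf_{\rm p}(u)\quad(m=1),\qquad \ell_{\rm mix}(u)=Lf_{\rm p}(u_1)+Lf_{\rm h}(u_2)\quad(m=2)$$
are convex and $L$-smooth.

### B. Case 2: Convex closed proper regularizers

Here $\ell$ may be nonsmooth and $A$ is Schur, as the corresponding LMI in [1] requires. The zero law $k\equiv0$ is then contracting.

**Example 2 (Hard constraints and sparsity).** We use $\ell_{\rm box}=\iota_{[-1,1]^m}$ and $\ell_{\rm sp}(u)=\|u\|_1$.

### C. Admissible MPC designs

In the notation of [1], regularized MPC with horizon $H$ applies the first block of the minimizer $U^*(x)$ of
$$U^\top Cx+\tfrac12U^\top DU+V_{\rm reg}(\bar Ax+\bar BU,U),\qquad U\in\mathbb R^{Hm}, \tag{4}$$
where $X=\bar Ax+\bar BU$ stacks the predicted states. We let the designer choose $H$, $C$, $D\succ0$, and $V_{\rm reg}$ freely. They need not be derived from (3).

The *nominal MPC* uses the weights $Q,R$, the Riccati terminal weight, and $V_{\rm reg}=0$. For every horizon it coincides with the LQR law, so it is linear and contracting.

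**Proposition 1 (MPC laws are asymptotically linear).** Suppose that $D\succ0$ and
$$V_{\rm reg}(X,U)=V_{\rm s}(X,U)+\sum_j\big(\lambda_j|U_j|+\iota_{I_j}(U_j)\big),$$
where:

1. $\lambda_j\ge0$, and each $I_j$ is either $\mathbb R$ or a compact interval with $0$ in its interior;
2. $V_{\rm s}$ is finite, convex, and nonnegative;
3. for each $\sigma\in\{0,\infty\}$, the function $s^{-2}V_{\rm s}(sX,sU)$ converges locally uniformly to a quadratic form as $s\to\sigma$.

Then the MPC law is asymptotically linear.

The proof is in Appendix A. The term $V_{\rm s}$ may be any nonnegative combination of soft and Huber penalties on states and inputs, with threshold intervals that are compact and contain $0$ in their interiors. Quadratic terms can be absorbed in $C$ and $D$.

## IV. Methods: A Phase Budget for Contractivity

Small and large signals see different input weights, and hence call for different gains. Contractivity limits the phase difference between the two closed-loop characteristic polynomials. We will construct plants on which good performance needs more phase than this limit allows.

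### A. Reduction to two linear gains

For the problem with $\ell=0$ and input weight $W$, let $V_*^W$ be the optimal cost and let $V_K^W$ be the cost of $u=Kx$. When $R=I$, our regularizers have the following limiting weights. A dash marks a limit that we do not use.

| Regularizer | $W_0$ | $W_\infty$ |
|---|---|---|
| $\ell_{\rm mix}$ | $\operatorname{diag}(1,\chi)$ | $\operatorname{diag}(\chi,1)$ |
| $\ell_{\rm soft}$ | $1$ | $\chi$ |
| $\ell_{\rm box}$ | $I$ | – |
| $\ell_{\rm sp}$ | – | $I$ |

**Lemma 2 (Limiting gains).** Let $R=I$, and let $\ell$ be one of these regularizers. Let $k$ be contracting and asymptotically linear, with $\Gamma(k)\le\gamma<\infty$. Then:

1. $A+BK_0$ and $A+BK_\infty$ have induced norm less than one for a common vector norm;
2. $V_{K_\sigma}^{W_\sigma}\le\gamma V_*^{W_\sigma}$ for each weight $W_\sigma$ in the table;
3. $K_\infty=0$ for $\ell_{\rm box}$, and $K_0=0$ for $\ell_{\rm sp}$.

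*Proof.* For 1), divide $\|F(sx)\|_{\rm c}\le\eta\|sx\|_{\rm c}$ by $s$ and let $s\to\sigma$.

For 2), divide the closed-loop trajectory from $sx$ by $s$. By induction on $t$, it converges at each time to the trajectory of $u=K_\sigma x$ from $x$. Also, $\|u\|^2+2s^{-2}\ell(su)\to\|u\|_{W_\sigma}^2$ locally uniformly. Fatou's lemma gives
$$V_{K_\sigma}^{W_\sigma}(x)\le\liminf_{s\to\sigma}s^{-2}J_k(sx).$$
Next, let $u(\cdot)$ be the exponentially decaying input that attains $V_*^{W_\sigma}(x)$, and apply $su(\cdot)$ from $sx$. This gives
$$\limsup_{s\to\sigma}s^{-2}J_*(sx)\le V_*^{W_\sigma}(x).$$
Indeed, for the smooth regularizers the sum converges by dominated convergence. For $\ell_{\rm box}$ the penalty vanishes when $s$ is small, and for $\ell_{\rm sp}$ the total penalty is $O(s)$.

For 3), use $2\ell(k(x))\le\gamma J_*(x)\le\gamma c\|x\|_Q^2$. Thus $k$ is bounded for $\ell_{\rm box}$, and $k(x)=O(\|x\|^2)$ for $\ell_{\rm sp}$. ∎

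### B. The phase allowed by contractivity

For a Schur matrix $M$ with eigenvalues $\mu_j$, and for $|z|\le1$, define
$$\Theta_M(z)=\sum_j\operatorname{Arg}(1-z\mu_j).$$
If $p(z)=\det(I-zM)$, then $\Theta_M(\mathrm ir)=\Delta_r(p)$.

**Lemma 3 (Phase budget).** Suppose that $M$ and $M'$ have induced norm less than one for a common vector norm, and that $\operatorname{rank}(M'-M)\le m$. Then
$$|\Theta_{M'}(z)-\Theta_M(z)|\le m\pi\qquad\text{for all }|z|\le1.$$

*Proof.* Each matrix $M_\tau=M+\tau(M'-M)$ with $\tau\in[0,1]$ is Schur. Hence $\tau\mapsto\Theta_{M_\tau}(z)$ is a continuous argument of $\det(I-zM_\tau)$. This determinant is a polynomial in $\tau$ of degree at most $m$, with no zero in $[0,1]$. Each of its linear factors moves along a segment that avoids the origin, so the argument of that factor changes by less than $\pi$. ∎

The budget does not depend on the state dimension.

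### C. The phase required by near-optimality

**Lemma 4 (Helson–Szegő bound with one exceptional direction).** Let $f$ be rational, with no zero or pole in the closed unit disk, and let $\beta>0$. Suppose that
$$\|fv\|\le\cosh\beta\;\|P_-(fv)\|$$
for all $v$ in a closed subspace of $\mathcal H^2_-$ of codimension at most one. Then
$$|\Delta_r(f)|\le\beta\Lambda_r+\tfrac32\pi\qquad\text{for all }0<r<1.$$

The proof is in Appendix B. In our application, $f$ is a spectral factor of the cost divided by the closed-loop characteristic polynomial, and $\cosh^2\beta$ is essentially the performance ratio.

## V. Main Results: The Price of Contractivity

Table I lists the bounds. Each lower bound holds on a suitably chosen plant, and $\varepsilon>0$ is arbitrary.

**Table I. Summary of the results.**

| Case | Baseline contracting law | Contracting, asymptotically linear laws | All contracting laws |
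|---|---|---|---|
| 1 | Nominal MPC, ratio at most $\kappa(\chi)$ | $\Gamma>\kappa(\chi)-\varepsilon$ (Theorem 1) | $\Gamma\ge\chi/26$ (Theorem 3) |
| 2 | Zero input, ratio $\Gamma(0)$ | $\Gamma>\Gamma(0)-\varepsilon$ (Theorem 2) | $\Gamma\ge\Gamma(0)/200$ (Theorem 4) |

In both bounds for Case 2, $\Gamma(0)$ can be made arbitrarily large.

### A. Case 1: Convex smooth regularizers

**Theorem 1 (Exact price for smooth regularizers).** Let $L>0$ and $\chi=1+L$.

1. For every plant and every $L$-smooth regularizer satisfying Assumption 1, the nominal MPC has ratio at most $\kappa(\chi)$.
2. For every $\gamma<\kappa(\chi)$, there is a two-input plant with $A$ Schur, $Q\succ0$, and $R=I$ such that, for $\ell=\ell_{\rm mix}$, every contracting asymptotically linear law has $\Gamma(k)>\gamma$.
3. For every $\gamma<\kappa(\sqrt\chi)$, the same conclusion holds with a single-input plant and $\ell=\ell_{\rm soft}$.

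The proof is in Appendix C. Combining it with Proposition 1 gives the following.

**Corollary 1 (Limit of contraction-certified MPC).** For every $L>0$,
$$\sup_{(A,B,Q,R,\ell)}\ \inf_k\ \Gamma(k)=1+\frac{L^2}{4(1+L)}.$$
The supremum is over all problems in Case 1. The infimum is over all contracting MPC laws of the form in Proposition 1.

For $L=10$, the value used in the first case study of [1], the constant is $36/11\approx3.27$.

**Remark 1.** The lower bounds concern contractivity itself, so they apply to every sound test for it. They are worst-case statements, and the order of the plant in our construction grows as $\gamma$ approaches the bound. They are therefore consistent with the improvements observed on particular plants in [1].

### B. Case 2: Convex closed proper regularizers

**Theorem 2 (No improvement over the zero input).** For any $1<\gamma<\bar\gamma$, there is a single-input plant with $A$ Schur, $Q=I$, and $R=1$ such that, for both $\ell=\ell_{\rm box}$ and $\ell=\ell_{\rm sp}$:

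1. the zero law has $\Gamma(0)\le\bar\gamma$;
2. every contracting asymptotically linear law has $\Gamma(k)>\gamma$.

The proof is in Appendix D. The plant is a bank of lightly damped oscillators driven by one actuator.

**Remark 2.** A law that respects the box constraint automatically has $K_\infty=0$. For $\ell_{\rm box}$, Theorem 2 therefore covers every time-invariant contracting law that vanishes at the origin and is differentiable there.

### C. State-dependent metrics carry no price

**Proposition 2 (The optimal law contracts in a metric).** In Cases 1 and 2, let $F_*$ be the optimal closed-loop map. There are a metric $\mathsf d$ and a constant $c>1$ such that
$$\|x-x'\|_Q^2\le\mathsf d(x,x')^2\le c\|x-x'\|_Q^2,\qquad \mathsf d(F_*(x),F_*(x'))^2\le(1-c^{-1})\,\mathsf d(x,x')^2.$$

*Proof.* The cost is closed and strongly convex on square-summable trajectories. Optimal trajectories therefore exist and are unique, and they are generated by a map $F_*$. Define
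$$\mathsf d(x,x')^2=\sum_{t\ge0}\|F_*^t(x)-F_*^t(x')\|_Q^2.$$
Put $\bar x=(x+x')/2$ and $S=J_*(x)+J_*(x')-2J_*(\bar x)$. The average of the two optimal trajectories starts at $\bar x$. The parallelogram identity and convexity of $\ell$ then give $S\ge\frac12\mathsf d(x,x')^2$.

For an upper bound on $S$, take the optimal trajectory from $\bar x$, and add and subtract a trajectory from $(x-x')/2$. In Case 1, use the LQR trajectory and the smoothness of $\ell$. In Case 2, use the zero-input trajectory. Either choice gives $S\le\frac c2\|x-x'\|_Q^2$ for a constant $c>1$.

The last claim follows from $\mathsf d(F_*(x),F_*(x'))^2=\mathsf d(x,x')^2-\|x-x'\|_Q^2$. ∎

**Remark 3.** Asymptotic linearity alone also costs nothing for the regularizers in Examples 1 and 2. Since $J_*(x)\le c\|x\|_Q^2$, the estimates of [8] show that MPC with the stage cost of (3) and no terminal cost has ratio tending to $1$ as $H\to\infty$. These laws are asymptotically linear by Proposition 1.

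## VI. Low-Order Case Studies

We now drop asymptotic linearity and allow time-varying laws $u(t)=k_t(x(t))$.

In both plants below, $B$ has full column rank. If $k$ is contracting, then $k_0$ is continuous. If also $\Gamma(k)<\infty$, then $\|k_0(x)\|^2\le\Gamma(k)J_*(x)$ forces $k_0(0)=0$. Consequently,
$$\|Ax+Bk_0(x)\|_{\rm c}\le\|x\|_{\rm c}\quad\text{for all }x. \tag{5}$$
This is the only consequence of contractivity that we use.

### A. A two-state plant with smooth penalties

**Theorem 3 (Arbitrary laws, Case 1).** Let $A=\begin{bmatrix}0&2\\2&0\end{bmatrix}$, $B=Q=R=I_2$, and $\ell=\ell_{\rm mix}$. Every contracting law satisfies $\Gamma(k)\ge\chi/26\ge\kappa(\chi)/26$.

*Proof.* Assume $\Gamma(k)<\infty$. Let $r_j$ be the maximum of $|x_j|$ on the unit ball of $\|\cdot\|_{\rm c}$.

Suppose first that $r_1\ge r_2$, and choose $x$ in the ball with $x_1=r_1$. By (5), the input $u=k_0(sx)$ satisfies $|2sr_1+u_2|\le sr_2$, so $|u_2|\ge sr_1$. For small $s>0$, this gives $J_k(sx)\ge\chi s^2r_1^2$.

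The inputs $(-2sx_2,0)$ and $(-4sx_1,0)$ steer $sx$ to the origin in two steps. For small $s$ they incur no penalty, so
$$J_*(sx)\le s^2(21x_1^2+5x_2^2)\le26s^2r_1^2.$$

If $r_2>r_1$, exchange the coordinates and let $s\to\infty$. Both estimates then hold up to $o(s^2)$. ∎

### B. A four-state plant with hard constraints or sparse control

For $q\ge1$, consider
$$x_1^+=-2u_1,\qquad x_2^+=x_1+u_2,\qquad x_3^+=x_2,\qquad x_4^+=x_3+u_1,$$
with $Q=\operatorname{diag}(1,q,1,q)$ and $R=I_2$. The matrix $A$ is a nilpotent shift.

**Theorem 4 (Arbitrary laws, Case 2).** For $\ell=\ell_{\rm box}$ and for $\ell=\ell_{\rm sp}$, the zero law has $\Gamma(0)\le4q$, and every contracting law has $\Gamma(k)\ge q/50$.

*Proof.* The zero-input cost is at most $(2+2q)\|x\|_Q^2$, which gives the first claim.

Assume $\Gamma(k)<\infty$. As in Lemma 2, $k_0$ is bounded for $\ell_{\rm box}$ and is $O(\|x\|^2)$ for $\ell_{\rm sp}$. Scaling $x$ in (5) therefore gives $\|A\|_{\rm c}\le1$. In particular, $\|e_4\|_{\rm c}\le\|e_3\|_{\rm c}$.

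Let $v=k_0(se_3)/s$. The successor of $se_3$ is $sy$, where $y=(-2v_1,v_2,0,1+v_1)$. Since $A^2y=-2v_1e_3+v_2e_4$ has norm at most $\|e_3\|_{\rm c}$, we have $2|v_1|\le1+|v_2|$. Hence $|v_2|+2|1+v_1|\ge1$, and
$$J_k(se_3)\ge qs^2\big(v_2^2+(1+v_1)^2\big)\ge qs^2/5.$$

The inputs $(-s,0)$ and $(0,-2s)$ steer $se_3$ to the origin with quadratic cost $10s^2$. The penalty is zero for $\ell_{\rm box}$ when $s\le1/2$, and it is $6s$ for $\ell_{\rm sp}$. Take $s$ small in the first case and let $s\to\infty$ in the second. ∎

## VII. Conclusion

Among asymptotically linear static laws, norm contractivity permits no better worst-case guarantee than ignoring a smooth regularizer. For hard constraints and sparse control, it permits no better worst-case guarantee than applying no input. For arbitrary state feedback, these conclusions hold up to constant factors.

A contraction framework that covers nearly optimal regularized MPC on every plant must therefore go beyond fixed norms on the plant state. Proposition 2 suggests state-dependent metrics, and the dynamic multipliers of [6] offer another route. We have not determined the exact constants for laws that are not asymptotically linear, or for single-input plants in Case 1. Controllers with memory are outside our results.

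## Appendix A. Proof of Proposition 1

Comparison with $U=0$ shows that $U^*$ is locally bounded and that $U^*(0)=0$.

Let $s\to\sigma\in\{0,\infty\}$ and $x_s\to x$. The vector $U_s=U^*(sx_s)/s$ minimizes $G_s+N_s$, where
$$G_s(U)=U^\top Cx_s+\tfrac12U^\top DU+s^{-2}V_{\rm s}\big(s(\bar Ax_s+\bar BU),sU\big),$$
$$N_s(U)=\sum_j\big(\lambda_j|U_j|/s+\iota_{I_j/s}(U_j)\big).$$
The functions $G_s$ converge locally uniformly to a function $G$ that is a quadratic form in $(x,U)$ and is strongly convex in $U$. Comparison with $U=0$ shows that $U_s$ and $N_s(U_s)$ are bounded.

Let $Z$ be the set of indices with $\lambda_j>0$ if $\sigma=0$, and the set of indices with $I_j\ne\mathbb R$ if $\sigma=\infty$. Every cluster point of $U_s$ vanishes on $Z$. Moreover, $N_s\ge0$, and $N_s(U)\to0$ for every fixed $U$ that vanishes on $Z$.

Every cluster point therefore minimizes $G$ on the subspace $\{U_j=0,\ j\in Z\}$. This minimizer is unique and is linear in $x$. Taking $x_s$ on the compact unit sphere gives Definition 2. ∎

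## Appendix B. Proof of Lemma 4

Put $\rho=\tanh\beta<1$. The hypothesis is equivalent to $\|P_+(fv)\|\le\rho\|fv\|$.

Let $\varphi$ be the rational function equal to $\bar f/f$ on the unit circle. The map $v\mapsto v'=\bar fv$ is an isomorphism of $\mathcal H^2_-$, and $\|v'\|=\|fv\|$. Thus
$$\|P_+(\bar\varphi v')\|\le\rho\|v'\|$$
on a subspace of codimension at most one. The operator $v'\mapsto P_+(\bar\varphi v')$ is the adjoint of the Hankel operator of $\varphi$. By the min–max principle, its second singular value is at most $\rho$.

Let $\psi$ be given by Lemma 1. On the circle, $|\psi/\varphi-1|\le\rho<1$. Since $\varphi$ has winding number zero, so does $\psi$. Hence $\psi$ has equally many zeros and poles in the disk, and at most one of each. We can write
$$\psi(z)=\psi_{\rm o}(z)\,\frac{z-\alpha_1}{1-\bar\alpha_1z}\,\frac{1-\bar\alpha_2z}{z-\alpha_2},\qquad |\alpha_1|,|\alpha_2|<1,$$
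where $\psi_{\rm o}$ has no zero or pole in the closed disk. If $\psi$ has neither in the disk, take $\alpha_1=\alpha_2=0$.

Set $h=(1-\bar\alpha_1z)/(1-\bar\alpha_2z)$ and $g=\psi_{\rm o}f^2/h^2$. On the circle, $\psi=\psi_{\rm o}\bar h/h$, so
$$g=|f/h|^2\,\psi/\varphi.$$
We now have three bounds.

- The function $g$ has positive real part on the circle, and hence in the disk. Therefore $|\Delta_r(g)|\le\pi$.
- The numerator and denominator of $h$ have positive real part and equal $1$ at the origin. Therefore $|\Delta_r(h)|\le\pi$.
- On the circle, $\ln|\psi_{\rm o}|$ lies in $[\ln(1-\rho),\ln(1+\rho)]$, an interval of length $2\beta$. Subtracting its midpoint in (2) gives $|\Delta_r(\psi_{\rm o})|\le2\beta\Lambda_r$.

The lemma follows from $2\Delta_r(f)=\Delta_r(g)+2\Delta_r(h)-\Delta_r(\psi_{\rm o})$. ∎

## Appendix C. Proof of Theorem 1

### A. The upper bound

Write $\kappa=\kappa(\chi)$ and $\lambda=(1+\chi)/(2\chi)$. Then
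$$0<\lambda\le1\le\kappa,\qquad \chi\lambda^2=\kappa,\qquad \chi(1-2\lambda)=-1.$$
For $u,v\in\mathbb R^m$, put $g=\nabla\ell(u)$ and $h=\nabla\ell(v)$. Apply the inequality [18, Theorem 2.1.5]
$$\ell(y)\ge\ell(y')+\nabla\ell(y')^\top(y-y')+\tfrac1{2L}\|\nabla\ell(y)-\nabla\ell(y')\|^2$$
to the pairs $(y,y')=(v,u)$, $(0,u)$, and $(v,0)$. Since $\ell(0)=0$ and $\nabla\ell(0)=0$, we obtain
$$\begin{aligned}
\ell(u)-\ell(v)&\le g^\top(u-v)-\tfrac1{2L}\|g-h\|^2,\\
\ell(u)&\le g^\top u-\tfrac1{2L}\|g\|^2,\\
-\ell(v)&\le-\tfrac1{2L}\|h\|^2.
\end{aligned}$$
Add these with weights $\lambda$, $1-\lambda$, and $\kappa-\lambda$. Using $1-\lambda^2/\kappa=L/\chi$, we get
$$\begin{aligned}
\ell(u)-\kappa\ell(v)&\le g^\top(u-\lambda v)-\tfrac1{2L}\big(\|g\|^2-2\lambda g^\top h+\kappa\|h\|^2\big)\\
&\le g^\top(u-\lambda v)-\tfrac1{2\chi}\|g\|^2\le\tfrac\chi2\|u-\lambda v\|^2.
\end{aligned}\tag{6}$$

Give state–input sequences the Hilbert norm whose square is $\sum_t(\|x(t)\|_Q^2+\|u(t)\|_R^2)$. Let $\mathbf a$ be the LQR trajectory from $x$, with input $u(\cdot)$. Let $\mathbf b$ be any finite-cost trajectory from $x$, with input $v(\cdot)$. The point $\mathbf a$ has minimum norm in the affine space of trajectories from $x$, so $\langle\mathbf a,\mathbf b\rangle=\|\mathbf a\|^2$. Summing (6) and using $R\succeq I$ gives
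$$2\sum_t\ell(u(t))-2\kappa\sum_t\ell(v(t))\le\chi\|\mathbf a-\lambda\mathbf b\|^2=-\|\mathbf a\|^2+\kappa\|\mathbf b\|^2.$$
Thus $J(\mathbf a)\le\kappa J(\mathbf b)$, which proves statement 1.

### B. The two-input lower bound

We may assume $\gamma>1$. Choose $q$ so large that $\gamma'=\gamma(1+\chi/q)<\kappa(\chi)$, and write $\gamma'=\cosh^2\beta$ with $\beta>0$. Since $\kappa(\chi)=\cosh^2(\frac12\ln\chi)$, we have $2\beta<\ln\chi$. Fix $r<1$ such that
$$\Lambda_r\ln\chi>2\beta\Lambda_r+5\pi. \tag{7}$$

*Step 1: the plant.* For an integer $N$ to be chosen, let
$$a(z)=(1+z/2)^N,\qquad b(z)=(1-z/2)^N.$$
The state is $x(t)=(w(t-1),\dots,w(t-N),\xi(t))$, and the dynamics are defined by
$$u_1(t)=(aw)(t),\qquad u_2(t)=(bw)(t)+\xi(t+1).$$
Since $a(0)=1$, these equations determine $w(t)$ and $\xi(t+1)$ from $x(t)$ and $u(t)$. The eigenvalues of $A$ are $-1/2$ and $0$. Take $Q=\operatorname{diag}(I_N,q)$ and $R=I_2$.

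Suppose that a contracting asymptotically linear law has ratio at most $\gamma$. For $\sigma\in\{0,\infty\}$, let
$$p_\sigma(z)=\det\big(I-z(A+BK_\sigma)\big).$$
By Lemma 2, $p_\sigma$ has no zero in the closed disk.

Write $W_\sigma=\operatorname{diag}(\rho_1,\rho_2)$. By the Fejér–Riesz theorem, there is a real polynomial $d_\sigma$, with no zero in the closed disk, such that
$$|d_\sigma|^2=\rho_1|a|^2+\rho_2|b|^2+N\quad\text{on the circle}.$$
In Steps 2 and 3 we fix $\sigma$ and omit it from the notation.

*Step 2: a family of closed-loop trajectories.* Under $u=Kx$, the dynamics take the form
$$(g_1w)(t)=\omega\,\xi(t),\qquad \xi(t+1)=(g_2w)(t)+\alpha\,\xi(t). \tag{8}$$
Here $\alpha$ and $\omega$ are real numbers, and $g_1,g_2$ are real polynomials of degree at most $N$ with $g_1(0)=1$ and $g_2(0)=0$. Taking the Schur complement of the companion block gives
$$p=(1-\alpha z)g_1-\omega zg_2.$$

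Let $v\in\mathcal H^2_-$ be a real sequence, and put $w=v/p$. Impose the single continuous linear condition $(g_1w)(0)=0$. Set $\xi(0)=0$, and define $\xi(t)$ for $t>0$ by the second equation in (8). For $t\ge0$ we have $(pw)(t+1)=0$, that is,
$$(g_1w)(t+1)=\alpha(g_1w)(t)+\omega(g_2w)(t).$$
By induction, the first equation in (8) also holds for all $t\ge0$. Hence $(w,\xi)$ is the closed-loop trajectory from $x=(w(-1),\dots,w(-N),0)$.

*Step 3: the cost inequality.* For a square-summable sequence $y$, define
$$E_+(y)=\sum_{t\ge0}\Big(\rho_1(ay)(t)^2+\rho_2(by)(t)^2+\sum_{j=1}^Ny(t-j)^2\Big).$$
Let $E_-(y)$ be the same sum over $t<0$. By Parseval's identity, $E_-(y)+E_+(y)=\|dy\|^2$.

For real numbers $y$ and $\xi$, we have $\rho_2(y+\xi)^2+q\xi^2\ge\frac q{q+\chi}\rho_2y^2$, because $\rho_2\le\chi$. Therefore
$$E_+(w)\le(1+\chi/q)\,V_K^W(x).$$
Now put $w'=d^{-1}P_-(dw)$. The filter $1/d$ is causal and stable, so $w'$ is square-summable and agrees with $w$ for $t<0$. Together with $\xi\equiv0$, it defines another trajectory from $x$. Thus $V_*^W(x)\le E_+(w')$.

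Lemma 2 now gives $E_+(w)\le\gamma'E_+(w')$. Since $E_-(w)=E_-(w')$ and $\gamma'\ge1$,
$$\|dw\|^2\le\gamma'\|dw'\|^2=\gamma'\|P_-(dw)\|^2.$$
All filters here are real, so this inequality extends to complex $v$ satisfying the same linear condition. It is the hypothesis of Lemma 4 for $f=d/p$. Hence
$$|\Delta_r(d_\sigma/p_\sigma)|\le\beta\Lambda_r+\tfrac32\pi,\qquad\sigma\in\{0,\infty\}.$$

*Step 4: comparison of phases.* By Lemmas 2 and 3, $|\Delta_r(p_\infty/p_0)|\le2\pi$. Adding the three bounds gives
$$|\Delta_r(d_\infty/d_0)|\le2\beta\Lambda_r+5\pi. \tag{9}$$
This inequality no longer involves the feedback law.

At $z=e^{\mathrm i\theta}$, we have $|a|^2=(\frac54+\cos\theta)^N$ and $|b|^2=(\frac54-\cos\theta)^N$. Consequently, as $N\to\infty$,
$$\ln\Big|\frac{d_\infty}{d_0}\Big|=\frac12\ln\frac{\chi|a|^2+|b|^2+N}{|a|^2+\chi|b|^2+N}\longrightarrow\frac{\ln\chi}2\operatorname{sign}(\cos\theta).$$
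The left side is bounded in absolute value by $\frac12\ln\chi$. By (2) and dominated convergence, $\Delta_r(d_\infty/d_0)\to\Lambda_r\ln\chi$. In view of (7), inequality (9) fails for large $N$. This proves statement 2.

### C. The single-input lower bound

Use the same plant with $u_2$ fixed at zero and $q=1$, so that $\xi(t+1)=-(bw)(t)$. When $\xi(0)=0$, the quadratic cost equals $E_+(w)$ exactly, with $(\rho_1,\rho_2)=(1,1)$ for $\sigma=0$ and $(\rho_1,\rho_2)=(\chi,1)$ for $\sigma=\infty$.

Steps 2 and 3 therefore hold with $\gamma=\cosh^2\beta$, and (9) follows for every $r$. This time
$$\ln|d_\infty/d_0|\longrightarrow\tfrac14(\ln\chi)\big(1+\operatorname{sign}(\cos\theta)\big)$$
almost everywhere, so $\Delta_r(d_\infty/d_0)\to\Lambda_r\ln\sqrt\chi$. If $1<\gamma<\kappa(\sqrt\chi)$, then $2\beta<\ln\sqrt\chi$. Choosing $r$ close to one and then $N$ large contradicts (9). This proves statement 3. ∎

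## Appendix D. Proof of Theorem 2

*Step 1: the plant.* Choose $\nu\in(\gamma,\bar\gamma)$ and $c>0$ with $(1+c)\gamma<\nu$. Put
$$\zeta_*=2\nu-1,\qquad g=\sqrt{\zeta_*^2-1}.$$
For $\delta>0$, let $N=\lceil\delta^{-3/2}\rceil$ and $\tau=Ng^2\delta^2$. Fix $\delta$ so small that
$$(1+c)(1+\tau)\gamma\le\nu \tag{10}$$
and
$$\operatorname{Arg}(\zeta-\mathrm i/\delta)-\operatorname{Arg}(1-\mathrm i/\delta)\ge\frac{2\pi}N\quad\text{whenever }\operatorname{Re}\zeta\ge1+c,\ \ |\zeta-1|\le g^2. \tag{11}$$
This is possible because $\tau\to0$ as $\delta\to0$, while the left side of (11) is $\delta(\operatorname{Re}\zeta-1)+O(\delta^2)$, uniformly on that set.

The remaining parameter is $\epsilon>0$. All limits below are taken as $\epsilon\to0$, with $\delta$ and $N$ fixed. For $j=\pm1,\dots,\pm N$, define
$$\epsilon_j=\epsilon^{|j|},\qquad\theta_j=\operatorname{sign}(j)\Big(\frac\pi2+\frac{\epsilon_j}\delta\Big),\qquad\lambda_j=e^{\mathrm i\theta_j}(1-\epsilon_j).$$
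The plant is
$$x_j(t+1)=\lambda_jx_j(t)+g\epsilon_ju(t),\qquad Q=I,\quad R=1.$$
The modes come in conjugate pairs, so a unitary change of coordinates turns this into a real plant of order $2N$. For small $\epsilon$, its eigenvalues are distinct and lie in the open unit disk.

We omit the superscript $W=1$ and extend $V_*$ and $V_K$ to Hermitian forms. The zero-input cost is
$$V_0(x)=\sum_j\frac{|x_j|^2}{1-|\lambda_j|^2}\ge V_*(x).$$

*Step 2: the ratio of the zero law.* Let $\mu_j^*=e^{\mathrm i\theta_j}(1-\epsilon_j\zeta_*)$. Multiply the $j$-th state equation by $(\bar\mu_j^*)^{t+1}$ and sum over $t$. For every finite-cost trajectory, this gives
$$x_j(0)=\sum_{t\ge0}(\bar\mu_j^*)^t\big[(1-\bar\mu_j^*\lambda_j)x_j(t)-g\epsilon_j\bar\mu_j^*u(t)\big].$$
The right side is the inner product of the trajectory with a fixed sequence $\Phi_j$, for which
$$\|\Phi_j\|^2\sim\epsilon_j\frac{(1+\zeta_*)^2+g^2}{2\zeta_*}=2\nu\epsilon_j\sim\nu(1-|\lambda_j|^2).$$
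For $j\ne l$,
$$\frac{|\langle\Phi_j,\Phi_l\rangle|}{\|\Phi_j\|\,\|\Phi_l\|}\le\frac{\sqrt{(1-|\mu_j^*|^2)(1-|\mu_l^*|^2)}}{|1-\mu_j^*\bar\mu_l^*|}\longrightarrow0.$$
Indeed, the quotient is $O(\sqrt\epsilon)$ when $|j|\ne|l|$, and its denominator tends to $2$ when $l=-j$.

The Gram matrix of the normalized $\Phi_j$ thus tends to the identity. Consequently,
$$\sum_j\frac{|x_j(0)|^2}{\|\Phi_j\|^2}\le(1+o(1))\sum_{t\ge0}\big(\|x(t)\|^2+|u(t)|^2\big),$$
uniformly over trajectories. This says that $V_0\le(\nu+o(1))V_*$. Since $J_*\ge V_*$, statement 1 holds for all small $\epsilon$.

*Step 3: exponential trajectories.* Let $|\mu|<1$, with $\mu$ not an eigenvalue of $A$, and put $v=(\mu I-A)^{-1}B$. Then $x(t)=\mu^tv$, $u(t)=\mu^t$ is a trajectory. Its quadratic cost divided by $V_0(v)$ is
$$\Psi(\mu)=\frac{1+\|v\|^2}{\sum_lT_l},\qquad T_l=|v_l|^2\,\frac{1-|\mu|^2}{1-|\lambda_l|^2}.$$
For each $l$, define $\zeta_l$ by $\mu=e^{\mathrm i\theta_l}(1-\epsilon_l\zeta_l)$. Then
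$$|v_l|=\frac g{|\zeta_l-1|},\qquad T_l=|v_l|^2\,\frac{2\operatorname{Re}\zeta_l-\epsilon_l|\zeta_l|^2}{2-\epsilon_l}\le2|v_l|^2\operatorname{Re}\zeta_l. \tag{12}$$

Suppose that $\mu$ depends on $\epsilon$ and that, for a fixed $j$, we have $\zeta_j\to\zeta$ with $\operatorname{Re}\zeta>0$. We claim that, for some $\tau_j\in[0,\tau]$,
$$\Psi(\mu)\to\frac{1+(1+\tau_j)|\zeta-1|^2/g^2}{\operatorname{Re}\zeta},\qquad \frac{V_*(v)}{V_0(v)}=\frac{V_*(e_j)}{V_0(e_j)}+o(1). \tag{13}$$
By conjugation we may take $j>0$. We use the identity $\epsilon_l\zeta_l=1-e^{\mathrm i(\theta_j-\theta_l)}(1-\epsilon_j\zeta_j)$ in three cases.

- If $l<0$, then $\epsilon_l\zeta_l\to2$, so $|\zeta_l|\to\infty$.
- If $l>j$, then $\epsilon_l\zeta_l=\epsilon_j(\zeta-\mathrm i/\delta+o(1))$, so $|\zeta_l|\to\infty$.
- If $0<l<j$, then $\zeta_l\to\mathrm i/\delta$.

By (12), $T_l\to0$ for every $l\ne j$, and
$$\sum_{l\ne j}|v_l|^2\to\tau_j:=\frac{(j-1)g^2}{1+\delta^{-2}}\le\tau.$$
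Moreover, $T_j/|v_j|^2\to\operatorname{Re}\zeta$, and $T_j$ stays bounded away from zero. This proves the first part of (13). It also shows that $V_0(v-v_je_j)=o(V_0(v))$. The second part follows because $\sqrt{V_*}$ is a norm dominated by $\sqrt{V_0}$.

Apply (13) to $\mu=\mu_j^*$. We have $V_*(v)/V_0(v)\le\Psi(\mu)$ and $\big(1+(\zeta_*-1)^2/g^2\big)/\zeta_*=1/\nu$. Hence
$$\frac{V_*(e_j)}{V_0(e_j)}\le\frac{1+\tau}\nu+o(1)\quad\text{for every }j. \tag{14}$$

*Step 4: the closed-loop poles.* Suppose that statement 2 fails, for one of the two regularizers, along a sequence $\epsilon\to0$. By Lemma 2, for each such $\epsilon$ there is a real gain $K$ such that $V_K\le\gamma V_*$, and such that $A$ and $A+BK$ contract in a common norm.

For small $\epsilon$, no $\lambda_j$ is an eigenvalue of $A+BK$. Otherwise, the $j$-th row of the eigenvector equation would give $Kx=0$, so the eigenvector would be a multiple of $e_j$. Then $V_0(e_j)=V_K(e_j)\le\gamma V_*(e_j)$, which contradicts (10) and (14).

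Each eigenvalue $\mu$ of $A+BK$ therefore has the eigenvector $v=(\mu I-A)^{-1}B$, with $Kv=1$. Hence
$$\Psi(\mu)=\frac{V_K(v)}{V_0(v)}\le\gamma\,\frac{V_*(v)}{V_0(v)}\le\gamma. \tag{15}$$
It follows that $T_j\ge(1+|v_j|^2)/(2N\gamma)$ for some $j$. By (12),
$$4N\gamma\operatorname{Re}\zeta_j\ge1+|\zeta_j-1|^2/g^2.$$
This confines $\zeta_j$ to a fixed compact subset of the open right half-plane.

Pass to a subsequence along which each of the $2N$ eigenvalues has a fixed index $j$ and a limit $\zeta_j\to\zeta$. Combining (13)–(15) with (10) gives
$$\operatorname{Re}\zeta\ge(1+c)\big(1+|\zeta-1|^2/g^2\big).$$
In particular, $\operatorname{Re}\zeta\ge1+c$. Also $|\zeta-1|^2\le g^2(\operatorname{Re}\zeta-1)$, so $|\zeta-1|\le g^2$. Thus (11) applies to every such limit.

*Step 5: the phase budget is exceeded.* Every closed-loop eigenvalue tends to $\mathrm i$ or to $-\mathrm i$. Since the closed loop is real, exactly $N$ tend to each. We evaluate the phases at $z=-\mathrm i$.

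If $\mu\to-\mathrm i$, then $1-z\mu\to2$, so its contribution to the phase tends to zero. If $\mu\to\mathrm i$, then
$$1-z\mu=\epsilon_j\big(\zeta-\mathrm i/\delta+o(1)\big),$$
so its contribution tends to $\operatorname{Arg}(\zeta-\mathrm i/\delta)$, whatever its index $j$. The same statements hold for the eigenvalues of $A$, with $\zeta=1$. By (11),
$$\lim\big(\Theta_{A+BK}(-\mathrm i)-\Theta_A(-\mathrm i)\big)\ge2\pi.$$
This contradicts Lemma 3 with $m=1$. Hence statement 2 holds for all sufficiently small $\epsilon$. ∎
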